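# Matrix Network Autoregression with Arbitrarily Many Unobserved Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix network autoregression is often fitted to a small sample of users, whose unsampled friends act as hidden confounders. We show that the second network in the model, which links the columns, can remove this confounding. Suppose that the system is stationary with independent shocks and that all users share the same column dynamics. Suppose also that the column network is known, undirected, connected and of bounded degree, with positive effects known up to a common factor. Then, as the number of columns grows, the direct effect of one sampled user on another can be estimated at a polynomial rate from their two rows, observed over three periods with entries missing at random. The number of unobserved users is arbitrary, their links are restricted only by a stability bound, and the shocks may be Gaussian. The method continues covariances analytically in the eigenvalue of the column network. For a fixed number of periods and lattice-type column networks with a common effect, the minimax error over signed, weighted user networks is $n^{-\alpha/2+o(1)}$. Here $n$ is the effective sample size and $\alpha\in(0,1)$ is an explicitly specified harmonic measure. Without a column network, even an infinitely long record need not identify the effect.

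**KEY WORDS:** Analytic continuation; Hidden confounding; Matrix-valued time series; Minimax rate; Sampled networks.

## 1 Introduction

Online platforms record the activity of many users in many regions over time. The resulting matrices come with a social network among the rows and a spatial network among the columns. A central aim in analyzing them is to learn how strongly one user influences another.

Building on network autoregression (Zhu et al., 2017) and matrix autoregression (Chen et al., 2021), Zhu et al. (2023) propose a model in which the two networks act additively and entries may be missing. Their theory requires every user in the system to have a positive observation probability. Work on randomly sampled vector autoregressions has the same requirement (Jalali and Willett, 2018; Dalle and De Castro, 2021). In practice, most rows are missing altogether. The Yelp analysis of Zhu et al. (2023), for example, keeps between 101 and 269 users per city. A discarded user who influences two retained users can create an apparent effect between them or cancel a real one.

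Existing remedies restrict the hidden part of the system. First, methods for sampled networks use a weak-dependence approximation (Zhou et al., 2017) or an estimable distribution of the links (Boucher and Houndetoungan, 2025). Second, methods for latent time series assume a sparse plus low-rank structure (Jalali and Sanghavi, 2012), special latent topologies (Salehkaleybar et al., 2018), or a random graph with regular weights (Matta et al., 2019). Third, Geiger et al. (2015) allow generic links but no more hidden than observed components. They identify the direct effects under non-Gaussian shocks. Without that condition they obtain finitely many candidates, provided that the observed components do not influence the hidden ones.

We show that the two-network model needs none of these restrictions. Each eigenvector of the column dynamics produces a copy of the user system in which every user's own-lag coefficient is raised by the eigenvalue $z$. The covariances of two sampled users are analytic in $z$. They extend around their singularities to $z=\infty$, where the leading terms contain no contribution from hidden users.

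Our results concern stable systems with independent shocks, shared column dynamics, and entries missing at random. Write $n=N_2Tc_p^2$, where $N_2$ is the number of columns, $T$ is the number of periods, and $c_p$ is a lower bound on the observation probability in sampled rows.

First, let the column network be known, undirected, connected and of bounded degree, with positive effects known up to a common factor. For $T\ge3$, we estimate the direct effects with error $O\{(n^{-1}+N_2^{-1})^c\}$ for some $c>0$, uniformly over the hidden population. Column effects that are all unknown are covered when an independent pilot estimate is available.

Second, for fixed $T$ and lattice-type column networks with a common effect, we find the exact minimax exponent over signed, weighted user networks. Our estimator attains it, and $O(\log n)$ hidden users already make it unimprovable.

Third, the variety of eigenvalues is essential. If the column dynamics are symmetric with boundedly many distinct eigenvalues, uniformly consistent estimation is impossible.

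The closest mechanism known to us is that of Schlicke (2026), who uses covariances indexed by wavenumber to identify directed interactions in a reaction–diffusion system. Our questions are confounding by an unbounded hidden population and the optimal rate. Extrapolation to an unattainable parameter value at which a bias vanishes recalls Cook and Stefanski (1994). Polynomial fitting with a fractional error exponent appears in Demanet and Townsend (2019), and our lower bound uses the rational interpolation method of Walsh (1969). Inverse probability weighting and the correction of squared entries follow Zhu et al. (2023).

Section 2 gives the model, Section 3 the estimator, and Section 4 the theory. Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Notations

Let $Y_t=(Y_{ijt})\in\mathbb R^{N\times N_2}$ contain the responses of the whole population of $N$ users. It is the causal, second-order stationary solution of

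$$Y_t=AY_{t-1}+Y_{t-1}G+B+\mathcal E_t,\qquad G=W_2\Gamma,\qquad t\in\mathbb Z.\tag{2.1}$$

The matrices $A$ and $B$ are unknown, and $\mathcal E_t=(\varepsilon_{ijt})$ contains the shocks. The column network has a known symmetric adjacency matrix $C_2$ with zero diagonal and degrees $d_j$, and $W_2=C_2\,\mathrm{diag}(d_j^{-1})$. Except in Corollary 1, we take $\Gamma=\gamma\Gamma_0$, where $\Gamma_0$ is a known positive diagonal matrix and $\gamma$ is unknown. The choice $\Gamma_0=I$ gives a common unknown column effect.

Only the users in a fixed set $\mathcal O$ are sampled. For $i\in\mathcal O$ and $1\le t\le T$ we observe $(R_{ijt},R_{ijt}Y_{ijt})$. The indicators $R_{ijt}$ are independent Bernoulli variables with unknown means $p_i$, and they are independent of the responses. Nothing is observed about the other users, including their number.

Fix an integer $H\ge1$ and assume $T\ge H+2$. Our targets are $(A^h)_{ik}$ for $i,k\in\mathcal O$ and $1\le h\le H$.

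**Remark 1.** The entry $A_{ik}$ is the direct effect of user $k$ on user $i$. The entry $(A^h)_{ik}$ sums over all walks of length $h$, including those through hidden users. The response of cell $(i,j')$, after $h$ periods, to a unit shock in cell $(k,j)$ is $\sum_a\binom ha(A^a)_{ik}(G^{h-a})_{jj'}$.

**Remark 2.** In Zhu et al. (2023), $A=\Lambda W_1$ with $\Lambda=\mathrm{diag}(\lambda_i)$ and $W_1$ a row-normalized adjacency matrix. If $i$ follows a sampled user $k$, then $\lambda_i$ equals $A_{ik}$ times the number of users whom $i$ follows. Their covariate term and low-rank intercept are absorbed in $B$, whose rank we do not restrict.

**General Notations.** For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ denote the operator norm, Frobenius norm, largest absolute row sum and largest absolute entry. We write $\nabla$ for the first difference in time, $\mathrm i=\sqrt{-1}$, and $\widehat{\mathbb C}$ for the Riemann sphere. Put

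$$I_\gamma=[-\gamma,\gamma],\qquad S_\kappa=\{z:|z-1|\le\kappa\}\cup\{z:|z+1|\le\kappa\}.$$

Positive constants $c,C$ may change from line to line. They depend only on $H$, the constants in the assumptions, and auxiliary quantities declared fixed. They never depend on $N$, $N_2$ or $c_p$.

## 3 Model Estimation

### 3.1 Covariance Curves

Let $Q=\mathrm{diag}(d_j^{-1})\Gamma_0$. The matrix $W_2\Gamma_0=C_2Q$ is similar to the symmetric matrix $G_0=Q^{1/2}C_2Q^{1/2}$. Apply $Q^{-1/2}$ to an orthonormal eigenbasis of $G_0$ and normalize. This gives known unit vectors $\psi_l$ and real numbers $x_l$ with $G\psi_l=\gamma x_l\psi_l$, for $l=1,\dots,N_2$. For a function $f$ on these eigenvalues, write $\|f\|_{N_2}^2=N_2^{-1}\sum_l|f(x_l)|^2$.

The vector $y_t^{(l)}=Y_t\psi_l$ satisfies

$$y_t^{(l)}=(A+zI)y_{t-1}^{(l)}+B\psi_l+\mathcal E_t\psi_l,\qquad z=\gamma x_l.\tag{3.1}$$

Let $D=\mathrm{diag}(\sigma_i^2)$ contain the shock variances. The whole population enters the covariances of users $i$ and $k$ only through the array

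$$K^{ik}_{ab}=\{A^aD(A^\top)^b\}_{ik},\qquad a,b\ge0.$$

In particular, $(A^h)_{ik}=K^{ik}_{h0}/K^{kk}_{00}$.

For any array $K$ and power series $f(u,v)=\sum f_{ab}u^av^b$, let $K[f]=\sum K_{ab}f_{ab}$. With $U=z+u$ and $V=z+v$, define

$$\varphi_h=\frac{U^h}{1-UV},\qquad \varphi_{-h}=\frac{V^h}{1-UV}\qquad(h\ge0),$$

$$\Phi_h(z;K)=K[\varphi_h],\qquad F_q=2\Phi_q-\Phi_{q+1}-\Phi_{q-1}.$$

Proposition 1 below shows that $\Phi_h(z;K^{ik})$ is the lag-$h$ covariance of users $i$ and $k$ in (3.1). Hence $F_q$ is the lag-$q$ covariance of their first differences, from which $B$ has been removed. Since $1/(1-UV)\sim-z^{-2}$ as $z\to\infty$,

$$\frac{\Phi_1(z;K^{ik})-z\Phi_0(z;K^{ik})}{\Phi_0(z;K^{kk})}\longrightarrow A_{ik}.$$

Thus a regression coefficient that can be confounded at every available $z$ becomes correct at infinity. The estimator carries out this continuation in a stable way.

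### 3.2 Two-Step Estimation Procedure

The procedure uses the bounds $c_0,\kappa,g,c_p$ of Section 4.1. Let $n=N_2Tc_p^2\ge3$, $L=\lceil\log^2n\rceil$ and $T_0=T-H-1$. Let $\hat p_i$ be the observed fraction of row $i$, and set $Z_{ijt}=R_{ijt}Y_{ijt}/\hat p_i$, with $0/0=0$. For a quadratic expression in $Z$, the symbol $[\cdot]^{\mathrm c}$ means that every square $Z_{ijt}^2$ is replaced by $R_{ijt}Y_{ijt}^2/\hat p_i$.

**Step 1.** For $0\le q\le H$, compute

$$\hat F^{ik}_q(l)=\frac1{T_0}\sum_{t=2}^{T-H}\big[(\nabla Z_{i\cdot,t+q}\psi_l)(\nabla Z_{k\cdot t}\psi_l)\big]^{\mathrm c}.$$

Regress these values on the polynomials in $x_l$ of degree at most $L$, and call the least squares fit $\tilde F^{ik}_q$. Do the same for the pair $(k,k)$.

**Step 2.** Minimize

$$\sum_{q=0}^H\Big\{\|\tilde F_q^{ik}-F_q(\gamma'\,\cdot\,;K)\|_{N_2}^2+\|\tilde F_q^{kk}-F_q(\gamma'\,\cdot\,;K')\|_{N_2}^2\Big\}.\tag{3.2}$$

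Here $\gamma'$ ranges over a grid of mesh $1/n$ in $[c_0,g]$. The real arrays $K,K'$ are supported on $0\le a,b\le L$, their entries are bounded in modulus by $c_0^{-1}\kappa^{a+b}$, and $K'_{00}\ge c_0$. Denote a minimizer by $(\hat\gamma,\hat K^{ik},\hat K^{kk})$. The estimator of $(A^h)_{ik}$ is

$$\hat\theta_h=\hat K^{ik}_{h0}/\hat K^{kk}_{00}.$$

At each grid point, (3.2) is a least squares problem with box constraints and $O(\log^4n)$ unknowns. Only rows $i$ and $k$ are used, and no social link needs to be known.

## 4 Theoretical Properties

### 4.1 Technical Conditions

Fix constants $c_0\in(0,1/2]$, $d\ge2$, $\kappa>0$ and $g\ge c_0$.

**Assumption 1 (Distribution).** The shocks are independent with mean zero, $\mathrm{var}(\varepsilon_{ijt})=\sigma_i^2\ge c_0$ and $E\varepsilon_{ijt}^4\le c_0^{-2}$. Also $\|B\|_{\max}\le c_0^{-1}$.

**Assumption 2 (Stationarity).** $\|A\|_\infty\le\kappa$ and $\kappa+g<1$.

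**Assumption 3 (Missing Rate).** $p_i\ge c_p>0$ for $i\in\mathcal O$, where $c_p$ may tend to zero.

**Assumption 4 (Column Network).** The column network is connected and has degrees at most $d$. The diagonal entries of $\Gamma_0$ lie in $[c_0,1]$, and $\gamma\in[c_0,g]$.

**Assumption 5 (Lattice-Type Spectrum).** The column network is regular and $\Gamma_0=I$. For a constant $c_1>0$, every interval $J\subset[-1,1]$ of length $|J|\ge N_2^{-c_1}$ contains at least $c_1|J|^{1/c_1}N_2$ of the $x_l$.

Assumption 2 is the counterpart of the stationarity condition of Zhu et al. (2023), and it is the only condition on $A$. It permits hubs, cycles, and feedback between sampled and hidden users. Under Assumption 4, all $x_l$ lie in $[-1,1]$.

Assumption 5 is needed only for the exact exponent. It holds for large cycles and square tori. Indeed, $J$ contains at least $s|J|/(2\pi)-1$ of the eigenvalues $\cos(2\pi a/s)$ of the cycle of length $s$. The eigenvalues of the $s\times s$ torus are the averages of two of these numbers.

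### 4.2 Estimation Properties

The first result gives the inversion formulas behind the estimator.

**Proposition 1.** *Let Assumptions 1, 2 and 4 hold.*

*(a) We have $|K^{ik}_{ab}|\le c_0^{-1}\kappa^{a+b}$ and $\mathrm{cov}(y^{(l)}_{i,t+h},y^{(l)}_{kt})=\Phi_h(\gamma x_l;K^{ik})$ for all $h\in\mathbb Z$.*

*(b) For any array $K$ obeying this bound and $0\le q\le H$, the function $F_q(\cdot\,;K)$ is holomorphic on $\mathbb C\setminus S_\kappa$. For fixed $\kappa'\in(\kappa,1)$, it satisfies $|F_q(z;K)|\le C(1+|z|)^H$ outside $S_{\kappa'}$.*

*(c) For such an array, $M\ge2$ and $0\le h\le H$,*

$$K_{00}=\frac1{2\pi\mathrm i}\oint_{|z|=M}F_1(z;K)\frac{dz}z,\qquad K_{h0}=\frac1{4\pi\mathrm i}\oint_{|z|=M}\sum_{q=0}^h\binom hq(-z)^{h-q}F_q(z;K)\,dz.\tag{4.1}$$

A finite column network supplies only finitely many values of each curve. Connectivity makes these values sufficient as $N_2$ grows.

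**Theorem 1 (Consistency).** *Under Assumptions 1–4, there are $c,C>0$ such that, for all $i,k\in\mathcal O$ and $1\le h\le H$,*

$$E|\hat\gamma-\gamma|+E\big|\hat\theta_h-(A^h)_{ik}\big|\le C\Big(\frac1{N_2Tc_p^2}+\frac1{N_2}\Big)^{c}.$$

The bound involves neither the population size nor the sampling fraction. With $H=1$, two users and three periods suffice as soon as $N_2c_p^2\to\infty$. We next allow every column effect to be unknown.

**Corollary 1.** *Let Assumptions 1–3 hold, and let the column network be connected with degrees at most $d$. Suppose $\Gamma=\mathrm{diag}(\gamma_j)$ has unknown entries in $[c_0,g]$. Let $\tilde\Gamma$ be a diagonal pilot estimate with entries in $[c_0,g]$, independent of the data of users $i$ and $k$, such that $N_2^{-1}E\|\tilde\Gamma-\Gamma\|_F^2\le1/n_0$. Then the estimator computed with $\Gamma_0=\tilde\Gamma/g$ satisfies*

$$E\big|\hat\theta_h-(A^h)_{ik}\big|\le C(n^{-1}+n_0^{-1}+N_2^{-1})^c.$$

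*Such a pilot exists with $n_0\ge cN_0Tc_p^2$ if the sample contains $N_0$ other users whose observation probabilities are known and whose rows and columns of $A$ are known to vanish.*

### 4.3 The Minimax Exponent

Let $\omega_\kappa$ be the continuous function on $\widehat{\mathbb C}$ that equals one on $I_\gamma$, equals zero on $S_\kappa$, and is harmonic elsewhere. Define

$$\alpha=\alpha(\kappa,\gamma)=\omega_\kappa(\infty)\in(0,1).$$

This is the probability that planar Brownian motion, started at infinity, reaches the segment $[-\gamma,\gamma]$ before either disc of radius $\kappa$ around $\pm1$.

**Theorem 2 (Minimax Rate).** *Fix $T\ge H+2$ and $\gamma$. Consider column networks satisfying Assumptions 4 and 5, and let $n=N_2Tc_p^2\to\infty$. Let $\mathcal P$ contain all models with $G=\gamma W_2$ that satisfy Assumptions 1–3, with any population size $N$.*

*(a) For $i,k\in\mathcal O$ and $1\le h\le H$,*

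$$\sup_{\mathcal P}E\big|\hat\theta_h-(A^h)_{ik}\big|\le n^{-\alpha/2+o(1)}.$$

*(b) For distinct $i,k\in\mathcal O$, with the infimum over all estimators based on all sampled rows,*

$$\inf_{\hat a}\sup_{\mathcal P}E|\hat a-A_{ik}|\ge n^{-\alpha/2-o(1)}.$$

*Part (b) holds even with standard Gaussian shocks, $B=0$, known $\gamma$ and $p_i$, and $O(\log n)$ hidden users.*

The exponent describes a competition between the two networks. The segment is where the column network provides data, and the discs are where the user network can place singularities. Zhu et al. (2023) report an error of order $n^{-1/2}$ in long panels without hidden users. In the setting of Theorem 2, hidden users raise this order to the power $\alpha$. The estimator attains the exponent without knowing $\gamma$ or $\alpha$.

The last result shows why a column network is needed.

**Theorem 3 (Nonidentification).** *Let $\kappa+g<1$. For each $m\ge1$ there is $\delta=\delta(m,\kappa)>0$ with the following property. Let $G$ be any symmetric matrix with $\|G\|\le g$ and at most $m$ distinct eigenvalues, and let $i\ne k$ be sampled. There are two Gaussian models satisfying Assumptions 1 and 2, each with $2m+4$ hidden users, that have $A_{ik}=\delta$ and $A_{ik}=-\delta$ and give the same law to the complete sampled rows over all $t\in\mathbb Z$.*

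The case $G=0$ consists of independent copies of a vector autoregression. Neither more copies nor more periods can then remove the confounding.

## 5 Concluding Remarks

Under the conditions above, the column network makes peer effects estimable in the presence of an arbitrarily large hidden population. Three limitations deserve mention. First, hidden users must follow the same column dynamics as sampled users, and unrestricted column effects are handled only through a pilot. Second, the lower bound uses signed weights and fixed $T$. We do not determine the best exponent for the narrower class $A=\Lambda W_1$ or for growing $T$. Third, the results are risk bounds whose exponents can be small. Limit distributions and finite-sample performance remain to be studied.

## Appendix: Technical Proofs

We use the *two-constants theorem* (Ransford, 1995) in the following form. Let $I$ be a segment, and let $S$ be a union of two compact convex sets with nonempty interiors, all three sets being disjoint. Let $\omega$ be the harmonic measure of $I$ in $\widehat{\mathbb C}\setminus(I\cup S)$, which is positive there. If $f$ is holomorphic off $S$, $|f|\le1$, and $|f|\le\epsilon$ on $I$, then $|f(z)|\le\epsilon^{\omega(z)}$.

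For $\kappa<\kappa'<1-\gamma$, we also have

$$0\le\omega_\kappa-\omega_{\kappa'}\le\frac{\log(\kappa'/\kappa)}{\log\{(1-\gamma)/\kappa\}}.\tag{A.1}$$

To see this, bound $\omega_\kappa$ on $\partial S_{\kappa'}$ by the radial harmonic function on each annulus $\kappa<|z\mp1|<1-\gamma$, and apply the maximum principle. Thus $\alpha$ is continuous in $\kappa$.

### A.1 Proof of Proposition 1

Every row of $A^a$ has $\ell_1$ norm, hence $\ell_2$ norm, at most $\kappa^a$. Also $\sigma_i^2\le c_0^{-1}$. This gives the bound on $K^{ik}$.

The shock in (3.1) has covariance $D$. For $h\ge0$ the covariance in (a) is therefore

$$\sum_{r\ge0}\{(A+zI)^{r+h}D(A^\top+zI)^r\}_{ik}=\sum_{r\ge0}K^{ik}[U^{r+h}V^r]=\Phi_h(z;K^{ik}).$$

The last step is valid because Cauchy's inequalities give, for $\rho>\kappa$,

$$|K[f]|\le c_0^{-1}(1-\kappa/\rho)^{-2}\sup_{|u|,|v|\le\rho}|f|,\tag{A.2}$$

and the geometric series converges uniformly when $\rho<1-g$. Negative lags are symmetric.

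For (b), we claim that $UV=1$ with $|u|,|v|\le\rho$ forces $z\in S_\rho$. The closed disc of radius $\rho$ about $z$ contains $U$ and $1/U$. Suppose it omits $-1$. Its image under $w\mapsto(w-1)/(w+1)$ is then a disc containing two opposite numbers. The image therefore contains zero, so the original disc contains $1$. This proves the claim.

Take $\kappa<\rho<\kappa'$. By the claim and compactness, $|1-UV|\ge c(1+|z|)^2$ for $z\notin S_{\kappa'}$ and $|u|,|v|\le\rho$. The series defining $F_q$ converges locally uniformly there, and (A.2) proves (b).

For (c), put $f_q=2\varphi_q-\varphi_{q+1}-\varphi_{q-1}$. Direct calculation gives

$$f_0=\frac{2-U-V}{1-UV},\qquad f_q=U^qf_0-U^{q-1}\quad(q\ge1).$$

Hence $zf_0\to2$ and $f_1\to1$ as $z\to\infty$. Moreover, $\sum_q\binom hq(-z)^{h-q}f_q$ differs from $u^hf_0$ by a polynomial. The two normalized integrals in (4.1), with $f_q$ in place of $F_q$, thus equal $1$ and $u^h$. Applying $K$ completes the proof. ∎

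Cauchy's inequalities with $\kappa<\rho<1-g$ also give a truncation bound. If two arrays of size $O(\kappa^{a+b})$ agree for $a,b\le L$, then for each fixed $h$,

$$\sup_{|z|\le g}|\Phi_h(z;K)-\Phi_h(z;K')|\le Ce^{-cL}.\tag{A.3}$$

### A.2 Two Lemmas for the Upper Bounds

Fix $\kappa'\in(\kappa,1-g)$ and put $\varrho=(1-\kappa')/g>1$. Let $e_1$ be the largest of the errors $\|\tilde F_q-F_q(\gamma\,\cdot\,;K)\|_{N_2}$, taken over $q\le H$ and the pairs $(i,k)$ and $(k,k)$ with their true arrays.

**Lemma 1.** *Under Assumptions 1–4, $E\min(1,e_1)\le Cn^{-1/2}\log n$.*

*Proof.* The matrix $Q$ has condition number at most $d/c_0$. Hence $\Psi=(\psi_1,\dots,\psi_{N_2})$ satisfies $\|\Psi\|\le C$, and $\|G^b\|\le Cg^b$. The mean of $Y_t$ is bounded entrywise and constant in time, and

$$Y_t-EY_t=\sum_{r\ge0}\sum_{a=0}^r\binom raA^a\mathcal E_{t-r}G^{r-a}.\tag{A.4}$$

Stack row $i$ over $1\le t\le T$ into a vector $\mathbf Y_i$, indexed by $s=(j,t)$. By (A.4), $\mathbf Y_i-E\mathbf Y_i$ is the image of the shocks under a linear map of $\ell_2$ operator norm at most $C\sum_r(\kappa+g)^r\le C$.

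For independent centered shocks with bounded fourth moments, $E(w^\top\varepsilon)^4\le C\|w\|^4$ and $\mathrm{var}(\varepsilon^\top P\varepsilon)\le C\|P\|_F^2$. Let $M$ be a matrix that annihilates time-constant vectors on both sides. It follows that

$$EY_{is}^4\le C,\qquad E(M\mathbf Y_k)_s^4\le C\|M_{s\cdot}\|^4,\qquad\mathrm{var}(\mathbf Y_i^\top M\mathbf Y_k)\le C\|M\|_F^2.$$

First form $Z$ with the true $p_i$, and put $\zeta_{is}=R_{is}/p_i-1$. Then

$$\begin{aligned}[\mathbf Z_i^\top M\mathbf Z_k]^{\mathrm c}={}&\mathbf Y_i^\top M\mathbf Y_k+\sum_s\zeta_{is}Y_{is}(M\mathbf Y_k)_s+\sum_s\zeta_{ks}Y_{ks}(M^\top\mathbf Y_i)_s\\&-1\{i=k\}\sum_s\zeta_{is}M_{ss}Y_{is}^2+\sum_{(i,s)\ne(k,s')}\zeta_{is}\zeta_{ks'}M_{ss'}Y_{is}Y_{ks'}.\end{aligned}$$

Given the responses, the $\zeta$'s are independent and centered with variances at most $1/c_p$. Each of the four sums has mean zero and second moment at most $Cc_p^{-2}\|M\|_F^2$. The corrected form therefore has the same mean as $\mathbf Y_i^\top M\mathbf Y_k$, and

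$$\mathrm{var}\,[\mathbf Z_i^\top M\mathbf Z_k]^{\mathrm c}\le Cc_p^{-2}\|M\|_F^2.\tag{A.5}$$

In particular, $E\hat F_q^{ik}(l)=F_q(\gamma x_l;K^{ik})$. If $\|\phi\|_{N_2}=1$, then $T_0\sum_l\phi(x_l)\hat F_q^{ik}(l)$ is such a corrected form. Its matrix is built from $T_0$ blocks $\Psi\,\mathrm{diag}\{\phi(x_l)\}\Psi^\top$ and two difference operators, so $\|M\|_F^2\le CT_0N_2$. Each of the at most $L+1$ orthonormal regression coefficients in Step 1 thus has variance at most $C/n$.

The true curve is bounded and holomorphic on $|x|<\varrho$. Its Taylor polynomial of degree $L$ has error at most $C\varrho^{-L}$ on $[-1,1]$. Hence $Ee_1^2\le CL/n$.

Now replace $p_i,p_k$ by their estimates. This multiplies the part of $\hat F_q$ coming from squared entries by $p_i/\hat p_i$, and the rest by $p_ip_k/(\hat p_i\hat p_k)$. The polynomial fit of the first part has bounded mean squared norm. Indeed, its conditional mean given the responses has bounded second moment at each $l$, and its fluctuation is controlled by the diagonal sum above. By subtraction, the same holds for the second part.

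Finally, $E(\hat p_i/p_i-1)^2\le1/n$. Both relative errors are at most $1/2$ outside an event of probability $C/n$. When they are, the Cauchy–Schwarz inequality bounds the expected change in the fit by $Cn^{-1/2}$. ∎

**Lemma 2.** *Let $f$ be holomorphic on $|x|<\varrho$ with $|f|\le1$.*

*(a) Under Assumption 4, $\max_{[-1,1]}|f|\le\max(\|f\|_{N_2},N_2^{-1})^c$.*

*(b) Under Assumptions 4 and 5, if $N_2$ is large and $\|f\|_{N_2}\le\epsilon$ with $\epsilon\in[N_2^{-2},1]$, then $\max_{[-1,1]}|f|\le C\epsilon\{\log(e/\epsilon)\}^C$.*

*Proof.* (a) Let $P$ be a monic complex polynomial of degree $\ell\le\ell_0=\log N_2/\log(d+1)$. By connectivity and the degree bound, each column $j$ has a column $j'$ at graph distance exactly $\ell$. Lower powers of $G_0$ vanish at $(j,j')$, so $P(G_0)_{jj'}=(G_0^\ell)_{jj'}\ge(c_0/d)^\ell$. Consequently

$$\|P\|_{N_2}=N_2^{-1/2}\|P(G_0)\|_F\ge(c_0/d)^\ell.\tag{A.6}$$

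Take $x_*\in[-1,1]$ with $|f(x_*)|=e^{-m}>0$, and fix $\varrho_1\in(1,\varrho)$. Let $\zeta_1,\dots,\zeta_\ell$ be the zeros of $f$ in $|x|\le\varrho_1$, with multiplicity. Write

$$f(x)=f_1(x)\prod_{a=1}^\ell\frac{\varrho(x-\zeta_a)}{\varrho^2-\bar\zeta_ax}.$$

The maximum principle gives $|f_1|\le1$. At $x_*$, each factor in the product has modulus at most a constant smaller than one. Hence $\ell\le Cm$.

The function $-\log|f_1|$ is nonnegative and harmonic on $|x|<\varrho_1$, and it is at most $m$ at $x_*$. By Harnack's inequality it is at most $Cm$ on $[-1,1]$. On this interval we obtain $|f(x)|\ge e^{-Cm}\prod_a|x-\zeta_a|$.

If $\ell\le\ell_0$, then (A.6) gives $\|f\|_{N_2}\ge e^{-Cm}$. Otherwise $m\ge c\log N_2$. Either case proves (a).

(b) A Taylor polynomial $P$ of degree $\ell=\lceil C\log(e/\epsilon)\rceil$ approximates $f$ within $\epsilon$ on $[-1,1]$. Markov's polynomial inequality states that $\max|P'|\le\ell^2\max|P|$ on this interval. Thus $|P|\ge\frac12\max|P|$ on a subinterval of length $1/(2\ell^2)$. This length exceeds $N_2^{-c_1}$ for large $N_2$. Assumption 5 gives $\max|P|\le C\ell^{C}\|P\|_{N_2}\le C\ell^C\epsilon$. ∎

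### A.3 Proofs of Theorem 1 and Theorem 2(a)

Put $\epsilon=\min(1,e_1+1/n)$. For either pair of users and any $q\le H$, let

$$\Delta(x)=F_q(\hat\gamma x;\hat K)-F_q(\gamma x;K).$$

The truncated true arrays and the grid point nearest to $\gamma$ are feasible in (3.2). By (A.3), the bounded derivatives of the curves on $[-g,g]$, and the triangle inequality, $\|\Delta\|_{N_2}\le C\epsilon$. When $\epsilon=1$, this follows simply from boundedness.

For each fixed $M\ge3/c_0$, we claim that

$$|\hat\gamma-\gamma|+\big|\hat\theta_h-(A^h)_{ik}\big|\le C\max_\Delta\max_{|x|=M}|\Delta(x)|.\tag{A.7}$$

Substitute $z=\gamma x$ in (4.1) for the true arrays and $z=\hat\gamma x$ for the fitted ones. The first formula controls $\hat K^{kk}_{00}-K^{kk}_{00}$. The second, with $h=0$, controls $\hat K^{kk}_{00}/\hat\gamma-K^{kk}_{00}/\gamma$. These four parameters are bounded above and away from zero, so $\hat\gamma-\gamma$ is controlled. The second formula then controls $\hat K^{ik}_{h0}-K^{ik}_{h0}$, which proves (A.7).

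Let $S=\bigcup_{\gamma'\in[c_0,g]}S_{\kappa'}/\gamma'$. It consists of two disjoint convex sets contained in $\varrho\le|x|\le2/c_0$. By Proposition 1(b), $\Delta(x)/(\gamma x-1)^H$ is holomorphic and bounded by $C$ off $S$, including at infinity.

Lemma 2(a), applied to $\Delta/C$, bounds $\Delta$ on $[-1,1]$ by $C(\epsilon+N_2^{-1})^c$. The two-constants theorem transfers this bound, with a smaller $c$, to $|x|=3/c_0$. Hence

$$|\hat\gamma-\gamma|+\big|\hat\theta_h-(A^h)_{ik}\big|\le C(\epsilon+N_2^{-1})^c.\tag{A.8}$$

Lemma 1 and Jensen's inequality prove Theorem 1, after decreasing $c$ to absorb the logarithm.

For Theorem 2(a), fix a small $\eta>0$. Since $T$ is fixed, $N_2\to\infty$ and eventually $\epsilon\ge1/n\ge N_2^{-2}$. Lemma 2(b) gives $\max_{[-1,1]}|\Delta|\le C\epsilon^{1-\eta}$.

By (A.1), choose $\kappa<\kappa_4<\kappa_5<1-g$ with $\omega_{\kappa_5}(\infty)\ge\alpha-\eta$. By (A.8), there is a constant $\epsilon_0>0$ such that $(\gamma/\hat\gamma)S_{\kappa_4}\subset S_{\kappa_5}$ whenever $\epsilon\le\epsilon_0$ and $N_2$ is large. In that case $\Delta(z/\gamma)/(z-1)^H$ is holomorphic and bounded by $C$ off $S_{\kappa_5}$.

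Choose $M$ so large that $\omega_{\kappa_5}\ge\alpha-2\eta$ on $|z|=\gamma M$. The two-constants theorem and (A.7) yield

$$\big|\hat\theta_h-(A^h)_{ik}\big|\le C\epsilon^{(1-\eta)(\alpha-2\eta)}.$$

This also holds for $\epsilon>\epsilon_0$, because the estimator is bounded. Apply Lemma 1 and Jensen's inequality, and then let $\eta\downarrow0$. ∎

### A.4 Proof of Corollary 1

Condition on $\tilde\Gamma$ and put $\tilde G=W_2\tilde\Gamma$. The $b$th powers of $G$ and $\tilde G$ both have norm at most $Cg^b$. Telescoping gives $\|G^b-\tilde G^b\|_F\le Cbg^{b-1}\|\Gamma-\tilde\Gamma\|_F$. By (A.4), the lag-$h$ cross-covariance matrix of rows $i$ and $k$ is, for $h\ge0$,

$$\sum_{r\ge0}\sum_{a,b}\binom{r+h}a\binom rbK^{ik}_{ab}\,(G^{r+h-a})^\top G^{r-b}.$$

It changes by at most $C\|\Gamma-\tilde\Gamma\|_F$ in Frobenius norm when $G$ is replaced by $\tilde G$. Negative lags follow by transposition.

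For any matrix $P$, we have $\sum_l(\psi_l^\top P\psi_l)^2\le C\|P\|_F^2$. The population curves in Step 1 therefore differ from $F_q(g\,\cdot\,;K)$ by at most $CN_2^{-1/2}\|\Gamma-\tilde\Gamma\|_F$ in $\|\cdot\|_{N_2}$. The variance bound (A.5) is unchanged. Thus Lemma 1 holds with $\gamma=g$ and an additional term $Cn_0^{-1/2}$, and the proof of Theorem 1 applies.

To construct the pilot, let $u$ be one of the $N_0$ unlinked users and put $X_{ujt}=(\nabla Y_{u\cdot t}W_2)_j$. Then

$$\nabla Y_{uj,t+1}=\gamma_jX_{ujt}+\varepsilon_{uj,t+1}-\varepsilon_{ujt}.$$

Since $W_2$ has zero diagonal, $X_{ujt}$ is uncorrelated with both shocks. Hence $E(X_{ujt}\nabla Y_{uj,t+1})=\gamma_jEX_{ujt}^2$, and $EX_{ujt}^2\ge c_0/d$.

Estimate these two moments by corrected weighted averages over $u$ and $2\le t<T$. By (A.5) and independence across these users, both averages have variance at most $C/(N_0Tc_p^2)$. Raise the denominator to $c_0/d$ if it is smaller, and project the ratio onto $[c_0,g]$. The result has mean squared error of the same order and is independent of rows $i$ and $k$. ∎

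### A.5 Three Lemmas for the Lower Bounds

We shall add hidden users who almost cancel the covariances created by a direct effect. Lemma 3 produces arrays with prescribed curves, Lemma 4 bounds the cost of the cancellation, and Lemma 5 realizes an array by a network. Fix $T\ge3$ and $0<\kappa_3<\kappa_2<\kappa_1<\kappa$.

**Lemma 3.** *There is a nonzero polynomial $\Pi$, depending only on $T$, with the following property. Given functions $f_h$, $|h|<T$, holomorphic on $\widehat{\mathbb C}\setminus S_{\kappa_3}$, there is a complex array $K'$ such that*

$$K'_{00}=K'_{10}=0,\qquad|K'_{ab}|\le C\kappa_1^{a+b}\max_h\max_{\partial S_{\kappa_2}}|f_h|,$$

*and $\Phi_h(z;K')=\Pi(\partial_z)f_h(z)$ for $z\in I_\gamma$ and $|h|<T$.*

*Proof.* Put $u=m+\sinh\vartheta$, $v=m-\sinh\vartheta$, $r=\cosh\vartheta$ and $w=z+m$. Then $1-UV=r^2-w^2$. Partial fractions give, for positive and negative $h$,

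$$2r\varphi_h=\frac{e^{h\vartheta}}{r-w}+\frac{(-1)^he^{-h\vartheta}}{r+w}+(\text{a polynomial in }w\text{ of degree less than }T).$$

Up to such a polynomial, the $s$th derivative in $\vartheta$ at zero equals

$$P_{(h,+),s}(\partial_w)\frac1{w-1}+P_{(h,-),s}(\partial_w)\frac1{w+1},$$

where

$$P_{(h,+),s}(\xi)=-\partial_\vartheta^s\,e^{h\vartheta-(r-1)\xi}\Big|_{\vartheta=0},\qquad P_{(h,-),s}(\xi)=(-1)^h\,\partial_\vartheta^s\,e^{-h\vartheta+(r-1)\xi}\Big|_{\vartheta=0}.$$

These are polynomials in $\xi$.

The $4T-2$ entire functions $e^{h\vartheta\pm\cosh\vartheta}$, $|h|<T$, are linearly independent, as their growth for $\vartheta\to\infty$ shows. Their Taylor coefficient sequences are therefore independent too. We can thus select $4T-2$ orders $s$ for which the square polynomial matrix $P(\xi)$ is nonsingular at $\xi=1$. Define

$$\Pi(\xi)=\xi^T\det P(\xi),\qquad\mathcal D_{h,\pm}=\partial_m^T\sum_s\{\mathrm{adj}\,P\}_{s,(h,\pm)}(\partial_m)\,\partial_\vartheta^s.$$

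The factor $\partial_m^T$ removes the polynomial terms. The adjugate identity gives

$$\mathcal D_{h,\pm}(2r\varphi_{h'})\big|_{\vartheta=0}=1\{h=h'\}\,\Pi(\partial_z)\frac1{z+m\mp1}.\tag{A.9}$$

For $f(u,v)$ holomorphic near the bidisc $|u|,|v|\le\kappa_1$, set

$$\mathcal K(f)=\sum_{h,\pm}\frac1{2\pi\mathrm i}\oint_{|t\mp1|=\kappa_2}f_h(t)\,\mathcal D_{h,\pm}(2rf)\big|_{\vartheta=0,\ m=\pm1-t}\,dt.$$

Here $|m|=\kappa_2<\kappa_1$. Cauchy's inequalities give

$$|\mathcal K(f)|\le C\Big(\max_h\max_{\partial S_{\kappa_2}}|f_h|\Big)\sup_{|u|,|v|\le\kappa_1}|f|.$$

Let $K'_{ab}=\mathcal K(u^av^b)$. The required bound follows, and $K'[f]=\mathcal K(f)$ by Taylor expansion. The entries $K'_{00}$ and $K'_{10}$ vanish because $1$ and $u$ are affine in $m$.

Finally, for $z\in I_\gamma$, (A.9) and Cauchy's formula for an exterior domain give

$$\mathcal K(\varphi_h)=\Pi(\partial_z)\frac1{2\pi\mathrm i}\oint_{\partial S_{\kappa_2}}\frac{f_h(t)}{z-t}\,dt=\Pi(\partial_z)\{f_h(z)-f_h(\infty)\}.$$

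Since $\Pi(0)=0$, this is the assertion. ∎

**Lemma 4.** *Let $\alpha_3=\omega_{\kappa_3}(\infty)$ and fix a small $\eta>0$. Let $\chi$ be a fixed holomorphic function on $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$. For every large $\tau$ there is $f$, holomorphic on $\widehat{\mathbb C}\setminus S_{\kappa_3}$, such that*

$$\max_{\partial S_{\kappa_2}}|f|\le Ce^{\tau(\alpha_3+3\eta)},\qquad\max_{I_\gamma}|\Pi(\partial_z)(f-\chi)|\le Ce^{\tau(\alpha_3-1+4\eta)}.$$

*Proof.* Write $\omega=\omega_{\kappa_3}$. We first show that $\omega(x)\le\alpha_3$ for real $|x|\ge1$.

By symmetry, $\omega(z)=\tilde\omega(z^2)$, where $\tilde\omega$ is the harmonic measure of $[0,\gamma^2]$ in a doubly connected domain. That domain is conformally equivalent to an annulus, so $\tilde\omega$ has no critical point. Consider the real arc running from $(1+\kappa_3)^2$ through $\infty$ and along the negative axis to $0$. By reflection, the normal derivative vanishes on this arc. Hence $\tilde\omega$ increases strictly along it from zero to one. Since $\omega=0$ on $S_{\kappa_3}$, the claim follows.

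Let $\mathcal C$ be the boundary of a large disc from which a thin neighborhood of $S_{\kappa_3}\cup\{x\in\mathbb R:|x|\ge1\}$ has been removed. This Jordan curve surrounds $I_\gamma$, and it lies in $\Omega\setminus S_{\kappa_3}$ together with its interior. By the claim and continuity, we can arrange that $\omega\le\alpha_3+\eta$ on $\mathcal C$.

The function $\omega$ is subharmonic off $I_\gamma$ and superharmonic off $S_{\kappa_3}$. The Riesz representation gives

$$\omega(z)=\alpha_3+\int\log|z-t|\,d\mu_S(t)-\int\log|z-t|\,d\mu_I(t),$$

with positive measures on $S_{\kappa_3}$ and $I_\gamma$. They have the same mass $\mu>0$, because $\omega$ is bounded and nonconstant.

Put $\ell=\lceil\mu\tau\rceil$. Choose $a_1,\dots,a_\ell\in I_\gamma$ and $b_1,\dots,b_\ell\in S_{\kappa_3}$ whose empirical distributions converge weakly to $\mu_I/\mu$ and $\mu_S/\mu$. The rational function $\mathcal R(z)=\prod_j(z-a_j)/(z-b_j)$ then satisfies

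$$\tau^{-1}\log|\mathcal R(z)|\to\alpha_3-\omega(z)$$

uniformly on compact subsets of $\mathbb C\setminus(I_\gamma\cup S_{\kappa_3})$. In particular, $|\mathcal R|\ge e^{-2\eta\tau}$ on $\mathcal C$ for large $\tau$. Define

$$f(z)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{\chi(t)}{\mathcal R(t)}\,\frac{\mathcal R(t)-\mathcal R(z)}{t-z}\,dt.$$

This function is rational, vanishes at infinity, and has poles only among the $b_j$.

On a fixed neighborhood of $\mathcal C\cup\partial S_{\kappa_2}$ we have $|\mathcal R|\le e^{\tau(\alpha_3+\eta)}$. By Cauchy's inequality, the difference quotient obeys the same bound up to a constant for $t\in\mathcal C$ and $z\in\partial S_{\kappa_2}$. This proves the first estimate.

Inside $\mathcal C$, Cauchy's formula gives

$$\chi(z)-f(z)=\frac{\mathcal R(z)}{2\pi\mathrm i}\oint_{\mathcal C}\frac{\chi(t)}{\mathcal R(t)(t-z)}\,dt.$$

Take a fixed curve around $I_\gamma$, strictly inside $\mathcal C$, on which $\omega\ge1-\eta$. On it, $|\chi-f|\le Ce^{\tau(\alpha_3-1+4\eta)}$. Cauchy's formula for derivatives proves the second estimate. ∎

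**Lemma 5.** *There is $c>0$ with the following property. Let $L\ge1$, and let $K$ be a real array with $K_{00}=0$ and $|K_{ab}|\le cL^{-4}\kappa_1^{a+b}$ for $a,b\le L$. There is a matrix $A$ on users $i,k$ and $2L$ further users, with $\|A\|_\infty\le\kappa$ and $\|A\|\le\kappa$, for which $K^{ik}_{ab}=K_{ab}$ for all $a,b\le L$ when $D=I$.*

*If also $K_{0b}=0$ for all $b$, and $K_{ab}=0$ whenever $\max(a,b)\ge L$, then $A$ can be chosen so that equality holds for all $a,b$.*

*Proof.* Label the users $i_0=i,i_1,\dots,i_L$ and $k_0=k,k_1,\dots,k_L$. Let $J$ have ones in positions $(i_a,i_{a+1})$ and $(k_b,k_{b+1})$, and zeros elsewhere. For real $\beta=(\beta_{ab})_{0\le a,b\le L}$ with $\beta_{00}=0$, let $\Theta$ have the entries

$$\Theta_{i_{a-1},k_b}=\beta_{ab}\quad(a\ge1),\qquad\Theta_{k_{b-1},i_0}=\beta_{0b}\quad(b\ge1),$$

and zeros elsewhere. Both $\|\Theta\|$ and $\|\Theta\|_\infty$ are at most $(L+1)\|\beta\|_{\max}$.

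Put $A=\kappa_1(J+\Theta)$ and expand $A^a(A^\top)^b$ in $\Theta$. The term without $\Theta$ vanishes at $(i,k)$, because the two chains are disjoint. Collecting the terms with one factor $\Theta$ gives, for $a,b\le L$,

$$\kappa_1^{-a-b}K^{ik}_{ab}=\sum_{s=0}^{\min(a,b)}\beta_{a-s,b-s}+r_{ab}(\beta).\tag{A.10}$$

Here $r_{00}=0$. Since $\|J\|=1$, we have $\|r(\beta)\|_{\max}\le CL^4\|\beta\|_{\max}^2$ whenever $L^2\|\beta\|_{\max}\le1$.

The linear map in (A.10) has inverse $(\mathcal Tx)_{ab}=x_{ab}-x_{a-1,b-1}$, where entries with a negative index are zero. This inverse has norm at most two in $\|\cdot\|_{\max}$. Put $x_{ab}=\kappa_1^{-a-b}K_{ab}$. If $c$ is small, the continuous map $\beta\mapsto\mathcal T\{x-r(\beta)\}$ sends the cube $\|\beta\|_{\max}\le4cL^{-4}$, $\beta_{00}=0$, into itself. Brouwer's theorem gives a fixed point, which realizes $K$. Both norms of $A$ are at most $\kappa_1(1+8c)\le\kappa$.

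In the last case, take $\beta=\mathcal Tx$. It is supported on $a,b\le L$ and has $\beta_{0b}=0$. A walk from $i$ can now change chains only once, and a walk from $k$ cannot change chains. Hence (A.10) holds without remainder for all $a\ge0$ and $b\le L$, and its sum telescopes to $x_{ab}$. For $b>L$, both arrays vanish. ∎

### A.6 Proof of Theorem 2(b)

Fix a small $\eta>0$. By (A.1), choose the radii of Section A.5 so that $\alpha_3\le\alpha+\eta$.

Let $K^*$ be the array whose only nonzero entry is $K^*_{10}=1$. Each $\Phi_h(z;K^*)$ is rational, with finite poles only at $\pm1$. Since $\Omega$ is simply connected, the constant-coefficient equation

$$\Pi(\partial_z)\chi_h=\Phi_h(\cdot\,;K^*)$$

has a holomorphic solution on $\Omega$.

Apply Lemma 4 to each $\chi_h$, $|h|<T$, with $\tau=\frac12\log n$. Apply Lemma 3 to the resulting functions to obtain $K'$. Set

$$\delta=e^{-\tau(\alpha_3+5\eta)},\qquad K=\delta(K^*-\mathrm{Re}\,K').$$

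Then $K_{00}=0$ and $K_{10}=\delta$. Since $\varphi_h$ has real Taylor coefficients for real $z$,

$$|K_{ab}|\le Cn^{-\eta}\kappa_1^{a+b},\qquad\max_{|h|<T}\max_{I_\gamma}|\Phi_h(\cdot\,;K)|\le Cn^{-(1+\eta)/2}.$$

Take $L=\lceil C'\log n\rceil$ with $C'$ large. For large $n$, Lemma 5 gives a network $A^+$ with $2L$ hidden users and $A^+_{ik}=K_{10}=\delta$. By (A.3), its array $K^{ik}$ satisfies the same bound on $\Phi_h$.

Let all other sampled users be unlinked. Take standard Gaussian shocks and $B=0$, and let all observation probabilities equal $c_p$. Reversing the sign of user $k$'s responses gives a second admissible model $A^-$, with $A^-_{ik}=-\delta$.

The covariance matrices $\Sigma_\pm$ of rows $i$ and $k$ over the $T$ periods differ only in the sign of their cross block $\Sigma_{ik}$. Since $G$ is symmetric, the $\psi_l$ are orthonormal and the processes (3.1) are independent. Therefore

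$$\|\Sigma_{ik}\|_F^2=\sum_l\sum_{t,t'=1}^T\Phi_{t-t'}(\gamma x_l;K^{ik})^2\le CN_2n^{-1-\eta}.$$

The vectorized system has unit shock covariance and a transition matrix of operator norm at most $\kappa+\gamma<1$. Its spectral density, with respect to the uniform probability on the circle, is at least $I/4$. Hence all principal submatrices of $\Sigma_\pm$ have eigenvalues at least $1/4$.

Condition on the indicators, and let $\Sigma_{\pm,R}$ be the observed submatrices. The sum of the two Kullback–Leibler divergences is

$$\tfrac12\mathrm{tr}\{(\Sigma_{-,R}^{-1}-\Sigma_{+,R}^{-1})(\Sigma_{+,R}-\Sigma_{-,R})\}\le8\|\Sigma_{+,R}-\Sigma_{-,R}\|_F^2.$$

Each entry of the cross block is retained with probability $c_p^2$. The indicators and the other sampled rows have the same law in both models and are independent of the responses of $i$ and $k$. The divergence between the two observed laws is thus at most

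$$Cc_p^2N_2n^{-1-\eta}\le Cn^{-\eta}\to0.$$

By Pinsker's inequality, their total variation distance $\mathrm{TV}$ tends to zero. Since $|\hat a-\delta|+|\hat a+\delta|\ge2\delta$, every estimator has risk at least $\delta(1-\mathrm{TV})$ under one of the two models. Finally, $\delta\ge n^{-(\alpha+6\eta)/2}$, and $\eta$ is arbitrary. ∎

### A.7 Proof of Theorem 3

List the distinct eigenvalues of $G$ as $z_1,\dots,z_m$, repeating one if there are fewer than $m$. Define $K$ by

$$\sum_{a,b}K_{ab}u^av^b=\delta u\prod_{l=1}^m\{(1+z_lu)(1+z_lv)-uv\}.$$

If $\delta=\delta(m,\kappa)$ is small, the last part of Lemma 5 applies with $L=m+2$ and $\kappa_1=\kappa/2$. It realizes $K$ exactly, with $A_{ik}=\delta$. Use standard Gaussian shocks and $B=0$, and leave the other sampled users unlinked.

Rotate the columns into an orthonormal eigenbasis of $G$. The resulting processes are independent. For the eigenvalue $z_l$, the cross-spectral density of users $i$ and $k$ at $|s|=1$ is

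$$\sum_{a,b}K_{ab}u^{a+1}v^{b+1},\qquad u=(s-z_l)^{-1},\quad v=(\bar s-z_l)^{-1}.$$

It vanishes, because $1+z_lu=su$ and $1+z_lv=\bar sv$. Rows $i$ and $k$ are therefore independent centered Gaussian processes. Reversing the sign of row $k$ leaves the law of the sampled rows unchanged and turns $A_{ik}$ into $-\delta$. ∎
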